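\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Variance Inflation in Target-Based Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target networks are often credited with reducing the variance of temporal-difference (TD) learning. We ask how much variance they can add. For on-policy evaluation with linear features, we compare the asymptotic mean-square errors of the three target-based algorithms of Lee and He with that of standard TD at the same step-size. Let $H=1/(1-\gamma)$ be the horizon. The worst-case ratio is of order $H$ for {\em periodic TD} and for {\em double TD} with separate samples. For {\em averaging TD}, which uses the usual Polyak target, it is of order exactly $H^{2/3}$.

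We then determine the worst-case ratio, up to absolute constants, for every target that is a weighted mean of Polyak averages. The best rule with $q$ averages has ratio of order $H^{2/(2q+1)}$. Thus one extra average with a small weight lowers the exponent from $2/3$ to $2/5$, and order $\log H$ averages are necessary and sufficient for a bounded ratio.
\end{abstract}

\section{Introduction}
Most deep reinforcement learning methods compute their bootstrap values from a delayed copy of the parameters~\cite{mnih,lillicrap}. For policy evaluation, the update is
\[
\theta_{k+1}=\theta_k+\alpha_k\big(r+\gamma J_{\theta'_k}(s')-J_{\theta_k}(s)\big)\nabla_\theta J_{\theta_k}(s),
\]
with an online variable $\theta_k$ and a target variable $\theta'_k$. Lee and He~\cite{leehe} studied three ways to move the target, which give {\em averaging TD} (A-TD), {\em double TD} (D-TD) and {\em periodic TD} (P-TD). With linear features, they showed that all three approach the same solution as standard TD. They also suggested that a slower target reduces variance, and their simulations showed smaller long-run errors. Their theorems do not address this comparison.

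In this paper, we ask whether adding a target variable is safe in this respect: {\em at the same step-size, by what factor can it increase the long-run error, and which target rule makes this factor smallest?} We stay in the on-policy linear setting, where every algorithm converges, so that any increase is an amplification of noise. With $H=1/(1-\gamma)$, the answers are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Target rule & Worst-case ratio to standard TD & Result\\
\hline
One Polyak average (A-TD) & $\Theta(H^{2/3})$ & Theorem~\ref{thm:A}\\
Best mixture of $q$ Polyak averages & $\Theta(H^{2/(2q+1)})$ & Theorem~\ref{thm:q}\\
Symmetric, separate samples (D-TD) & exactly $H$ & Proposition~\ref{prop:D}\\
Periodic copies (P-TD) & between $H$ and $2H$ & Proposition~\ref{prop:P}\\
\hline
\end{tabular}
\end{center}
The hidden constants are absolute. In particular, they do not depend on the number of features, their conditioning, the mixing time, or $q$. The last two rows are elementary and serve as a baseline. The first two follow from our main result, Theorem~\ref{thm:M}, which gives the worst-case ratio of any mixture of Polyak averages in terms of two scalar functions. We also show that the ratio for A-TD is below $4$ on reversible chains, a class that contains the test problem of~\cite{leehe}.

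\textbf{Related work.} Much of the later theory concerns whether a target makes TD-learning converge off-policy or with nonlinear models~\cite{zhang,fellows,lee2026}. Pich\'e et al.~\cite{piche} show that it can also destroy off-policy convergence. Weissmann et al.~\cite{weissmann} study the choice of update periods in tabular Q-learning.

The closest result on variance is due to Weng et al.~\cite{weng}, who compare double Q-learning with Q-learning through Lyapunov equations. At matched learning rates, they find that each estimator is worse and that the mean of the two is equally good. Proposition~\ref{prop:D} follows their comparison and adds the worst-case constant. Anschel et al.~\cite{anschel} average several past networks and show a variance reduction in a simplified error model. The recent preprint~\cite{lagvariance}, whose full text we have not consulted, concerns the shaping of target updates by a lag--variance criterion. We know of no earlier sharp bound on the variance that an averaged target can add.

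The use of asymptotic covariances to compare such algorithms is standard~\cite{zap,chen}. Our examples borrow two ideas from physics: one oscillator coupled to many others~\cite{friedrichs,pierce}, and the tuned mass damper~\cite{denhartog}. Geometrically spaced rates are familiar from rational approximations of fractional-order filters~\cite{oustaloup}.

\section{Preliminaries}
This section fixes the setting and defines the ratio that we study.

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_D^2=x^\top Dx$, and $x^*$ for the conjugate transpose of a complex vector. A matrix is Hurwitz if its eigenvalues have negative real parts. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Throughout, $h=1-\gamma$ and $H=1/h$.

\subsection{Policy Evaluation with Linear Function Approximation}
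A {\em problem} consists of a finite Markov decision process with bounded random rewards and discount $\gamma\in(0,1)$, a policy $\pi$, and features $\phi(s)\in\mathbb R^n$. Let $P^\pi$ be the transition matrix, $R^\pi$ the mean reward vector, and $\Phi$ the matrix with rows $\phi(s)^\top$. We use the sampling model of~\cite{leehe}, with rewards of either sign.

\begin{assumption}
The chain $P^\pi$ is ergodic with stationary distribution $d>0$, and $\Phi$ has full column rank. The samples $(s,r,s')$ are i.i.d.\ transitions under $\pi$ with $s\sim d$.
\end{assumption}

With $D=\mathrm{diag}(d)$, define
\[
C=\Phi^\top D\Phi,\qquad B=\Phi^\top DP^\pi\Phi,\qquad A=C-\gamma B,\qquad \theta^\star=A^{-1}\Phi^\top DR^\pi .
\]
The noise at the solution, $\xi=\phi(s)(r+\gamma\phi(s')^\top\theta^\star-\phi(s)^\top\theta^\star)$, has mean zero. Its covariance is denoted by $\Gamma$. The online update is
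\begin{equation}\label{eq:online}
\theta_{k+1}=\theta_k+\alpha_k\,\phi(s)\big(r+\gamma\phi(s')^\top\theta'_k-\phi(s)^\top\theta_k\big),
\end{equation}
and standard TD takes $\theta'_k=\theta_k$. Initial values are arbitrary and deterministic.

\subsection{Asymptotic Mean-Square Error}
\begin{assumption}\label{as:step}
The step-sizes are positive, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, and $\alpha_{k+1}^{-1}-\alpha_k^{-1}\to0$.
\end{assumption}
An example is $\alpha_k=(k+1)^{-a}$ with $0<a<1$. The next lemma is standard, and a short proof is included in Appendix~\ref{app:reduction}.

\begin{lemma}\label{lem:sa}
Let $z_{k+1}=z_k+\alpha_k(F_kz_k+\bar\xi_k)$, where the pairs $(F_k,\bar\xi_k)$ are bounded and i.i.d., $F=\E F_k$ is Hurwitz, and $\bar\xi_k$ has mean zero and covariance $\bar\Gamma$. Then $\alpha_k^{-1}\E[z_kz_k^\top]$ converges to
\[
\bar\Sigma=\int_0^\infty e^{Ft}\bar\Gamma e^{F^\top t}\,dt,\qquad\text{the solution of}\quad F\bar\Sigma+\bar\Sigma F^\top+\bar\Gamma=0 .
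\]
\end{lemma}

\begin{definition}
For an algorithm $\mathrm X$, let $\Sigma_{\rm X}=\lim_k\alpha_k^{-1}\E[(\theta_k-\theta^\star)(\theta_k-\theta^\star)^\top]$ and
\[
\V_{\rm X}=\tr(C\Sigma_{\rm X})=\lim_{k\to\infty}\alpha_k^{-1}\E\|\Phi\theta_k-\Phi\theta^\star\|_D^2 .
\]
The {\em worst-case inflation} $\I_{\rm X}$ is the supremum of $\V_{\rm X}/\V_{\rm TD}$ over all problems with discount $\gamma$ and $\Gamma\ne0$.
\end{definition}

Since $s$ and $s'$ have the same law, $|x^\top By|\le\|x\|_C\|y\|_C$. Taking the trace of the Lyapunov equation of standard TD therefore gives
\begin{equation}\label{eq:td}
\tr(A\Sigma_{\rm TD})=\frac{\tr\Gamma}{2},\qquad \frac{\tr\Gamma}{2(1+\gamma)}\le\V_{\rm TD}\le\frac{\tr\Gamma}{2(1-\gamma)} .
\end{equation}

\section{Averaging TD-Learning (A-TD)}
We begin with the Polyak rule. A-TD combines~\eqref{eq:online} with
\[
\theta'_{k+1}=\theta'_k+\alpha_k\delta(\theta_k-\theta'_k),\qquad\delta>0 .
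\]

\begin{theorem}\label{thm:A}
For all $\gamma\in(0,1)$ and $\delta>0$, we have $\I_{\rm A}\asymp H^{2/3}$.
\end{theorem}

The mechanism is resonance. On a non-reversible chain, the modes of the mean TD dynamics oscillate as they decay. A lagging target lowers their frequencies by different factors. Suppose that the noise enters a well-damped mode, which is weakly coupled to many poorly damped modes. Under standard TD their frequencies differ, and the noise dies out where it enters. Under A-TD the frequencies can match, so the noise passes into the poorly damped modes and accumulates there. The extremal example has about $H^{1/3}$ such modes. Theorem~\ref{thm:A} is deduced from Theorem~\ref{thm:M} in Appendix~\ref{app:q}.

\begin{remark}
Replacing $(\Phi,\delta)$ by $(c\Phi,c^2\delta)$ leaves $\V_{\rm A}/\V_{\rm TD}$ unchanged. This is why $\delta$ does not appear in the bound. If one requires $\|\phi(s)\|\le1$, the lower bound still holds for every sufficiently small $\delta$. Slowing the target therefore does not improve the worst case.
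\end{remark}

The extremal example uses many features and has reward noise in only one state. Neither property is needed for the ratio to be unbounded.

\begin{proposition}\label{prop:small}
For all $\gamma$ and $\delta$, there are problems with four features such that
\begin{enumerate}
\item[(i)] $\V_{\rm A}\gtrsim H^{1/2}\,\V_{\rm TD}>0$;
\item[(ii)] $\V_{\rm A}\gtrsim H^{1/3}\,\V_{\rm TD}>0$, the condition number of $C$ is at most $3$, and the reward in every state is an independent fair sign.
\end{enumerate}
\end{proposition}

Non-reversibility, in contrast, is essential. A reversible chain has $B=B^\top$. In that case $\|\theta-\theta^\star\|_A^2$ is the objective on which standard TD performs gradient descent~\cite{ollivier}, and $\tr(A\Sigma_{\rm X})$ is its asymptotic size.

\begin{proposition}\label{prop:rev}
If $B=B^\top$, then $\V_{\rm A}\le(1+\gamma)^2\V_{\rm TD}$. If in addition $B\succeq0$, then $\tr(A\Sigma_{\rm A})\le\tr(A\Sigma_{\rm TD})$, with strict inequality when $\tr(B\Gamma)>0$.
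\end{proposition}
The two propositions are proved in Appendices~\ref{app:small} and~\ref{app:rev}.

\section{Multi-Averaging TD-Learning (M-TD)}
We next let the target be a weighted mean of $q$ Polyak averages, with rates $\delta_j>0$ and weights $p_j>0$ that sum to one. Algorithm~\ref{alg:M} uses one sample per iteration and reduces to A-TD when $q=1$.

\begin{algorithm}[h!]
\caption{Multi-Averaging TD-Learning (M-TD)}\label{alg:M}
\begin{algorithmic}[1]
\State Choose $\theta_0,\theta_0^1,\dots,\theta_0^q$.
\For{$k=0,1,\dots$}
\State Draw a transition $(s,r,s')$ and form the target $\theta'_k=\sum_jp_j\theta_k^j$
\State Compute $\theta_{k+1}$ by~\eqref{eq:online}
\State Set $\theta^j_{k+1}=\theta^j_k+\alpha_k\delta_j(\theta_k-\theta^j_k)$ for $j=1,\dots,q$
\EndFor
\end{algorithmic}
\end{algorithm}

For a frequency $\omega\ge0$, define
\begin{equation}\label{eq:meta}
m(\omega)=\sum_jp_j\min\{1,\omega/\delta_j\},\qquad
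\eta(\omega)=1-\gamma+\sum_jp_j\min\{1,\omega/\delta_j\}^2 .
\end{equation}
The first function measures how far the target trails an oscillation of frequency $\omega$. The second measures how much that oscillation is damped by discounting and averaging. Together they determine the worst case.

\begin{theorem}\label{thm:M}
For every $\gamma$, every $q$, and all weights and rates,
\[
\I_{\rm M}\asymp\Lambda:=\sup_{\omega>0}\ \min\left\{\frac{m(\omega)^2}{\eta(\omega)^2},\ \frac{m(\omega)^{2/3}}{\eta(\omega)}\right\}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. The first term in the minimum comes from comparing the two algorithms one frequency at a time. For A-TD, it would give only $O(H)$. The second term uses two further facts: the resonances of M-TD are narrow, and a TD trajectory with small total error cannot keep oscillating for long.

Theorem~\ref{thm:M} reduces the design of the target to a scalar optimization problem, which we solve in Appendix~\ref{app:q}.

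\begin{theorem}\label{thm:q}
Let $\varrho=H^{2/(2q+1)}$. The infimum of $\I_{\rm M}$ over rules with at most $q$ averages is $\asymp\varrho$. When $\varrho\ge2$, this order is attained, for any $\delta>0$, by
\begin{equation}\label{eq:rule}
p_j\propto u_j,\qquad\delta_j=2^{1-j}u_j\delta,\qquad\text{where }u_1=1\text{ and }u_j=\varrho^{-(j-1/2)}\text{ for }j\ge2 .
\end{equation}
In particular, order $\log H$ averages are necessary and sufficient to keep $\I_{\rm M}$ bounded as $\gamma\to1$.
\end{theorem}

For $q=2$, rule~\eqref{eq:rule} is a small change to A-TD. It keeps the average with rate $\delta$ and adds a second one with rate $\delta H^{-3/5}/2$ and weight about $H^{-3/5}$. The worst case falls from order $H^{2/3}$ to order $H^{2/5}$, while the mean lag $\sum_jp_j/\delta_j$ at most triples. In general the mean lag is at most $(2^q-1)/\delta$. Proposition~\ref{prop:rev} also holds for M-TD, and we prove it in that generality.

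\section{Double TD-Learning (D-TD)}
D-TD adds the term $\alpha_k\delta(\theta'_k-\theta_k)$ to~\eqref{eq:online} and updates $\theta'_k$ by the same formula with the two variables exchanged. Following~\cite{leehe}, the two updates may share a sample or use independent samples.

\begin{proposition}\label{prop:D}
Let $\delta\ge0$. With a shared sample, $\V_{\rm D}=\V_{\rm TD}$ for every problem. With independent samples, $\I_{\rm D}=H$, while the mean $(\theta_k+\theta'_k)/2$ has asymptotic error $\V_{\rm TD}/2$.
\end{proposition}

The factor $1/2$ equals what standard TD gains from using two samples per step. The proof is in Appendix~\ref{app:DP}.

\section{Periodic TD-Learning (P-TD)}
In cycle $k$ of P-TD, the target is frozen at $\theta_k$, and $L_k$ updates of the form~\eqref{eq:online} produce $\theta_{k+1}$. The target of A-TD lags by about $1/(\delta\alpha_k)$ steps. To obtain a comparable lag, we fix $T>0$ and let cycle $k$ consist of $L_k=\lceil T/\alpha_k\rceil$ steps of size $\alpha_k$. Here $\V_{\rm P}$ is measured at the cycle boundaries.

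\begin{proposition}\label{prop:P}
For all $\gamma$ and $T$, we have $H\le\I_{\rm P}\le2H$.
\end{proposition}

The proof is in Appendix~\ref{app:DP}. The lower bounds for D-TD and P-TD use a reversible two-state chain with one feature. On such problems A-TD loses less than a factor of two, as we now show.

\section{Examples}
We give two exact calculations. No simulations are reported.

\subsection{One Feature}
For $n=1$, the Lyapunov equation of A-TD gives $\bar\Sigma_{12}=\bar\Sigma_{22}=\delta\bar\Sigma_{11}/(A+\delta)$ and $2C\bar\Sigma_{11}-2\gamma B\bar\Sigma_{12}=\Gamma$. Since $\Sigma_{\rm TD}=\Gamma/(2A)$,
\[
\frac{\V_{\rm A}}{\V_{\rm TD}}=1-\frac{\gamma B}{C+\delta}\in(1-\gamma,\,1+\gamma).
\]
The target helps exactly when $\E[\phi(s)\phi(s')]>0$. A scalar model thus gives no sign of the inflation in Theorem~\ref{thm:A}.

\subsection{The Test Problem of Lee and He}
The simulations in~\cite{leehe} use a ten-state chain in which every transition has probability $0.1$. For any features, $B=\bar\phi\bar\phi^\top\succeq0$ with $\bar\phi=\E\phi(s)$. By Proposition~\ref{prop:rev}, A-TD is then at least as accurate as standard TD in the $A$-norm, for every $\delta$. This agrees qualitatively with their findings, although their step-sizes of order $1/k$ lie outside Assumption~\ref{as:step}. It also shows that no choice of features on this chain produces a large inflation.

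\section{Conclusion}
A Polyak target can multiply the long-run error of on-policy linear TD by a factor of order $H^{2/3}$, and by no more. This is smaller than the worst case for periodic copies. Mixing in slower averages reduces it further, at the optimal rate $H^{2/(2q+1)}$.

Our results compare last iterates at equal step-sizes, and we have not optimized the absolute constants. Open questions include (1) the sharp exponent when the reward noise is the same in all states, which for A-TD lies between $1/3$ and $2/3$; (2) the sharp exponent for tabular features; and (3) a finite-time comparison that includes the initial transient.

\begin{thebibliography}{99}\small
\bibitem{anschel} O. Anschel, N. Baram, and N. Shimkin. Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. In {\em ICML}, 2017.
\bibitem{chen} S. Chen, A. Devraj, A. Bu\v si\'c, and S. Meyn. Explicit mean-square error bounds for Monte-Carlo and linear stochastic approximation. In {\em AISTATS}, 2020.
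\bibitem{denhartog} J. P. Den Hartog. {\em Mechanical Vibrations}. McGraw-Hill, 4th edition, 1956.
\bibitem{zap} A. Devraj and S. Meyn. Zap Q-learning. In {\em NIPS}, 2017.
\bibitem{fellows} M. Fellows, M. Smith, and S. Whiteson. Why target networks stabilise temporal difference methods. In {\em ICML}, 2023.
\bibitem{friedrichs} K. O. Friedrichs. On the perturbation of continuous spectra. {\em Comm. Pure Appl. Math.}, 1, 1948.
\bibitem{lee2026} D. Lee. Target updates may stabilize linear Q-learning: Periodic and soft dynamics. arXiv:2606.02645, 2026.
\bibitem{leehe} D. Lee and N. He. Target-based temporal-difference learning. In {\em ICML}, 2019. arXiv:1904.10945.
\bibitem{lillicrap} T. Lillicrap et al. Continuous control with deep reinforcement learning. In {\em ICLR}, 2016.
\bibitem{mnih} V. Mnih et al. Human-level control through deep reinforcement learning. {\em Nature}, 518, 2015.
\bibitem{ollivier} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
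\bibitem{oustaloup} A. Oustaloup, F. Levron, B. Mathieu, and F. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. {\em IEEE Trans. Circuits Syst. I}, 47, 2000.
\bibitem{piche} A. Pich\'e et al. Bridging the gap between target networks and functional regularization. arXiv:2210.12282, 2022.
\bibitem{pierce} A. Pierce, V. Sparrow, and D. Russell. Fundamental structural-acoustic idealizations for structures with fuzzy internals. {\em J. Vib. Acoust.}, 117, 1995.
\bibitem{weissmann} S. Weissmann, T. Aach, B. Wille, S. Kassing, and L. D\"oring. The role of target update frequencies in Q-learning. arXiv:2602.03911, 2026.
\bibitem{weng} W. Weng, H. Gupta, N. He, L. Ying, and R. Srikant. The mean-squared error of double Q-learning. In {\em NeurIPS}, 2020.
\bibitem{zhang} S. Zhang, H. Yao, and S. Whiteson. Breaking the deadly triad with a target network. In {\em ICML}, 2021.
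\bibitem{lagvariance} A lag-variance criterion for target network shaping: From linear critic-target dynamics to deep reinforcement learning. arXiv:2612.23064, 2026.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:sa} and Reduction to Impulse Responses}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:sa}]
Let $S_k=\E[z_kz_k^\top]$ and $\mathcal LS=FS+SF^\top$. By independence,
\[
S_{k+1}=S_k+\alpha_k\mathcal LS_k+\alpha_k^2\big(\bar\Gamma+O(\|S_k\|+\|S_k\|^{1/2})\big).
\]
Since $\alpha_k/\alpha_{k+1}=1+o(\alpha_k)$, the matrices $U_k=S_k/\alpha_k-\bar\Sigma$ satisfy
\[
U_{k+1}=(I+\alpha_k\mathcal L)U_k+o(\alpha_k)(1+\|U_k\|).
\]
The operator $\mathcal L$ is Hurwitz. In a suitable norm, therefore, $\|I+\alpha\mathcal L\|\le1-c\alpha$ for some $c>0$ and all small $\alpha$. As $\sum_k\alpha_k=\infty$, we get $U_k\to0$.
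\end{proof}

We work in the coordinates $x=C^{1/2}(\theta-\theta^\star)$. Put $M=C^{-1}$ and $K=C^{-1/2}BC^{-1/2}$, so that $\|K\|\le1$. The mean dynamics of M-TD, started by an impulse $f$, are
\begin{equation}\label{eq:ode}
M\dot x=-x+\gamma K\sum_jp_jy_j,\qquad\dot y_j=\delta_j(x-y_j),\qquad Mx(0)=f,\quad y_j(0)=0 .
\end{equation}
The Laplace transform of $x$ is $G(\lambda)f$, where
\[
G(\lambda)=\big(\lambda M+I-\gamma\psi(\lambda)K\big)^{-1},\qquad\psi(\lambda)=\sum_j\frac{p_j\delta_j}{\delta_j+\lambda}.
\]
Standard TD corresponds to $\psi\equiv1$, and we write $G_0$ for its transfer matrix. For $\re\lambda\ge0$ we have $|\psi(\lambda)|\le1$ and
\begin{equation}\label{eq:accretive}
\re\big(z^*G(\lambda)^{-1}z\big)\ge(\re\lambda)\,z^*Mz+(1-\gamma|\psi(\lambda)|)\|z\|^2 .
\end{equation}
Hence~\eqref{eq:ode} has no eigenvalue with $\re\lambda\ge0$; for $q=1$ this is the eigenvalue argument of~\cite{leehe}. Moreover, $\|G\|\le(1-\gamma|\psi|)^{-1}$ on this half-plane.

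By Plancherel's theorem,
\[
W(f):=\int_0^\infty\|x(t)\|^2dt=\frac1{2\pi}\int_{\mathbb R}\|G(i\omega)f\|^2d\omega .
\]
Let $W_0(f)$ be the same quantity for standard TD. If $C^{-1/2}\Gamma C^{-1/2}=\sum_lf_lf_l^\top$, then Lemma~\ref{lem:sa} gives
\begin{equation}\label{eq:sum}
\V_{\rm M}=\sum_lW(f_l),\qquad\V_{\rm TD}=\sum_lW_0(f_l).
\end{equation}
The two transfer matrices are related by
\begin{equation}\label{eq:resolvent}
GG_0^{-1}=I-\gamma(1-\psi)GK .
\end{equation}

\begin{lemma}\label{lem:filter}
The functions $m$ and $\eta$ are nondecreasing, $m(2\omega)\le2m(\omega)$, $m\le1$, $m^2\le\eta$, and $\Lambda\ge1/4$. For $\omega>0$,
\[
|1-\psi(\pm i\omega)|\le m(\omega),\qquad1-\psi(\omega)\ge\frac{m(\omega)}2,\qquad1-\gamma|\psi(\pm i\omega)|\ge\frac{\eta(\omega)}4 .
\]
For $1\le\omega\le2$, we have $|1-\gamma\psi(i\omega)-i\omega m(1)|\le4\eta(1)$.
\end{lemma}
\begin{proof}
The bound $m^2\le\eta$ is Jensen's inequality, and $\Lambda\ge1/4$ follows by taking $\omega\ge\max_j\delta_j$. The rest of the first sentence is immediate. With $a=\omega/\delta_j$, we have
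\[
\Big|\frac{ia}{1+ia}\Big|\le\min\{1,a\},\qquad\frac a{1+a}\ge\frac{\min\{1,a\}}2,\qquad1-\frac1{\sqrt{1+a^2}}\ge\frac{\min\{1,a\}^2}4 .
\]
Averaging over $j$ gives the three displayed claims. For the third we also use $h+\gamma(\eta-h)/4\ge\eta/4$. Finally, for $1\le\omega\le2$ and $b=1/\delta_j$,
\[
\Big|\frac{i\omega b}{1+i\omega b}-i\omega\min\{1,b\}\Big|\le4\min\{1,b\}^2 .
\]
Average this over $j$ and use $1-\gamma\psi=(1-\psi)+h\psi$.
\end{proof}

The next lemma shows that, for lower bounds, we may choose the matrices freely.

\begin{lemma}[Realization]\label{lem:real}
Let $M\succ0$ and $\|K\|\le1$ be real $n\times n$ matrices, and let $f\ne0$. There are problems with $n$ features along which $C\to M^{-1}$ and $\V_{\rm M}/\V_{\rm TD}\to W(f)/W_0(f)$. If the rewards in these problems are replaced by independent fair signs, the limit is $\sum_lW(e_l)/\sum_lW_0(e_l)$, where $e_1,\dots,e_n$ is the standard basis.
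\end{lemma}
\begin{proof}
The ratio is continuous in $(C,B,\Gamma)$ and invariant under scaling of $\Gamma$. We may therefore assume $\|K\|<1$. Let $g,g'$ be standard Gaussian vectors that are jointly Gaussian with $\E[gg'^\top]=K$. Their joint density is positive.

Choose maps $\mathsf q:\mathbb R^n\to\mathbb R^n$ with finitely many values such that $\mathsf q(g)\to g$ in $L^2$. We can arrange that each value has positive probability and that one value is $f$. The pair $(s,s')=(\mathsf q(g),\mathsf q(g'))$ has equal marginals. It is thus a stationary transition of a chain with positive transition probabilities. With $\phi(s)=M^{-1/2}s$, we get $C\to M^{-1}$ and $B\to M^{-1/2}KM^{-1/2}$.

Let the reward be a fair sign in state $f$ and zero elsewhere. Then $\theta^\star=0$, and $\Gamma$ is a positive multiple of $M^{-1/2}ff^\top M^{-1/2}$. With fair signs in all states, $\Gamma=C$. Both claims now follow from~\eqref{eq:sum}.
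\end{proof}

We may also use complex $K$ and $f$ in dimension $n$. Under the identification $\mathbb C^n=\mathbb R^{2n}$, equation~\eqref{eq:ode} becomes a real system of the same form with $2n$ features and the same values of $W$ and $W_0$.

\section{Proof of Theorem~\ref{thm:M}: Upper Bound}\label{app:upper}
By~\eqref{eq:sum}, it suffices to prove $W(f)\lesssim\Lambda W_0(f)$ for each real $f$. In this section, $x$ denotes the response of {\em standard} TD:
\[
M\dot x=-\hat Ax,\qquad\hat A=I-\gamma K,\qquad Mx(0)=f .
\]
We need two lemmas. The first controls the velocity of this response.

\begin{lemma}\label{lem:smooth}
The function $\mathcal E(t)=\dot x^\top M\dot x$ satisfies $\int_0^\infty t\,\mathcal E(t)\,dt\le2W_0(f)$.
\end{lemma}
\begin{proof}
Since $\|\gamma K\|\le1$, every $u$ satisfies $\|\hat A^\top u\|^2\le2\|u\|^2-2\gamma u^\top Ku=2u^\top\hat Au$. Also $\dot{\mathcal E}=-2\dot x^\top\hat A\dot x$. Hence
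\[
\mathcal E=-\dot x^\top\hat Ax\le\|x\|\,\|\hat A^\top\dot x\|\le\|x\|(-\dot{\mathcal E})^{1/2}.
\]
All these functions decay exponentially. The Cauchy--Schwarz inequality and integration by parts give
\[
\Big(\int_0^\infty t\,\mathcal E\,dt\Big)^2\le W_0(f)\int_0^\infty t^2(-\dot{\mathcal E})\,dt=2W_0(f)\int_0^\infty t\,\mathcal E\,dt .\qedhere
\]
\end{proof}

The second lemma bounds the response of M-TD to a fixed vector over the frequency band $\mathcal B_\Omega=\{\omega:\Omega\le|\omega|<2\Omega\}$.

\begin{lemma}\label{lem:band}
Let $m=m(\Omega)$ and $\eta=\eta(\Omega)$. For every vector $g$,
\[
\int_{\mathcal B_\Omega}\|G(i\omega)g\|^2d\omega\le\frac{20\pi}{\eta}\min\Big\{g^*M^{-1}g,\ \frac{2\Omega}m\|g\|^2\Big\}.
\]
\end{lemma}
\begin{proof}
The function $u(\lambda)=\re(g^*G(\lambda)g)$ is bounded and harmonic on the right half-plane, and continuous up to its boundary. By~\eqref{eq:accretive} with $z=Gg$, it is at least $(1-\gamma|\psi|)\|Gg\|^2\ge0$. The Poisson formula and Lemma~\ref{lem:filter} yield
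\[
u(\Omega)=\frac1\pi\int_{\mathbb R}\frac{\Omega\,u(i\omega)}{\Omega^2+\omega^2}\,d\omega\ge\frac{\eta}{20\pi\Omega}\int_{\mathcal B_\Omega}\|G(i\omega)g\|^2d\omega .
\]
Now put $z=G(\Omega)g$ and $Q=\Omega M+(m/2)I$. By~\eqref{eq:accretive} and Lemma~\ref{lem:filter},
\[
z^*Qz\le u(\Omega)=\re(g^*z)\le(g^*Q^{-1}g)^{1/2}(z^*Qz)^{1/2}.
\]
Thus $u(\Omega)\le g^*Q^{-1}g$. Finally, $Q^{-1}\preceq M^{-1}/\Omega$ and $Q^{-1}\preceq(2/m)I$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Split the frequency axis into the bands $\mathcal B_\Omega$ with $\Omega\in2^{\mathbb Z}$. On each band write $m=m(\Omega)$ and $\eta=\eta(\Omega)$. By Lemma~\ref{lem:filter}, $|1-\psi|\le2m$ and $\|G\|\le4/\eta$ there.

{\em Bands with $\eta\ge m^{4/3}$.} Here $m^2/\eta^2\le\Lambda$, and~\eqref{eq:resolvent} gives $\|Gf\|\le(1+8m/\eta)\|G_0f\|$. Together these bands contribute $\lesssim\Lambda W_0(f)$.

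{\em Bands with $\eta<m^{4/3}$.} Here $m^{2/3}/\eta\le\Lambda$ and $m/\eta\ge1$. Set $\tau=\tau_\Omega=m^{-1/3}/\Omega$ and fix $t\in[\tau,2\tau]$. For $\lambda=i\omega$, define the transform of the TD response frozen at time $t$:
\[
X_t(\lambda)=\int_0^te^{-\lambda u}x(u)\,du+\frac{e^{-\lambda t}}\lambda x(t).
\]
Using $\hat Ax=-M\dot x$, we find $(\lambda M+\hat A)X_t=f-e^{-\lambda t}M\dot x(t)/\lambda$. Applying $G$ and using~\eqref{eq:resolvent},
\begin{equation}\label{eq:split}
Gf=X_t-\gamma(1-\psi)GKX_t+\frac{e^{-\lambda t}}\lambda GM\dot x(t).
\end{equation}
Let $a=\int_0^t\|x(u)\|\,du+\|x(t)\|/\Omega$. We bound the squared $L^2(\mathcal B_\Omega)$ norms of the three terms in~\eqref{eq:split}.
\begin{itemize}
\item The first is at most $2\Omega a^2\le2\Omega ma^2/\eta$.
\item For the second, apply Minkowski's integral inequality and then Lemma~\ref{lem:band} to each fixed vector $g=Kx(u)$, $0\le u\le t$. This gives $\lesssim m^2\cdot\frac{\Omega}{m\eta}\,a^2=\Omega ma^2/\eta$.
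\item For the third, Lemma~\ref{lem:band} with $g=M\dot x(t)$ gives $\lesssim\mathcal E(t)/(\Omega^2\eta)$.
\end{itemize}
The choice of $\tau$ gives $\Omega m=m^{2/3}/\tau$ and $\Omega^{-2}=m^{2/3}\tau^2$. Put $\bar x(t)=t^{-1}\int_0^t\|x(u)\|\,du$. Since $1/\Omega\le\tau$, we have $a\le\tau(2\bar x(t)+\|x(t)\|)$. Therefore
\[
\int_{\mathcal B_\Omega}\|Gf\|^2d\omega\lesssim\frac{m^{2/3}}\eta\Big(\frac{a^2}\tau+\tau^2\mathcal E(t)\Big)\lesssim\Lambda\,\tau\big(\bar x(t)^2+\|x(t)\|^2+t\,\mathcal E(t)\big).
\]
The left side does not depend on $t$. Averaging over $t\in[\tau,2\tau]$,
\[
\int_{\mathcal B_\Omega}\|Gf\|^2d\omega\lesssim\Lambda\int_{\tau_\Omega}^{2\tau_\Omega}\big(\bar x^2+\|x\|^2+t\,\mathcal E\big)\,dt .
\]
Since $m$ is nondecreasing, $\tau_{2\Omega}\le\tau_\Omega/2$, so these time intervals do not overlap. Hardy's inequality gives $\int_0^\infty\bar x^2dt\le4W_0(f)$. With Lemma~\ref{lem:smooth}, the sum over all these bands is $\lesssim\Lambda W_0(f)$.
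\end{proof}

\section{Proof of Theorem~\ref{thm:M}: Lower Bound}\label{app:lower}

\begin{lemma}\label{lem:star}
Let $\omega_0>0$, $m=m(\omega_0)$ and $\eta=\eta(\omega_0)$. Let $N\ge1$ be an integer with $m^{4/3}\le N\eta\le m$. Then there is a problem with $2(N+1)$ features and $\V_{\rm M}/\V_{\rm TD}\gtrsim m^2/(N\eta^2)$.
\end{lemma}
\begin{proof}
Dividing all rates by $\omega_0$ and multiplying $M$ by $\omega_0$ leaves $W/W_0$ unchanged. So assume $\omega_0=1$.

{\em Step 1: Construction.} Set
\[
w=\frac{N\eta}m,\qquad\ell=\frac mw,\qquad\mu=\frac\ell w,\qquad\kappa=\frac m{\sqrt N}.
\]
The hypothesis gives $w\le1$, $\eta\le m\le\ell\le1$ and $\mu^2\le\ell$. Also $\kappa^2=\ell\eta$. Index the coordinates of $\mathbb C^{N+1}$ by $0,\dots,N$. Let $S$ be the real symmetric matrix whose nonzero entries are
\[
S_{00}=\mu,\qquad S_{jj}=m+(j-\tfrac12)\eta,\qquad S_{0j}=S_{j0}=\kappa\qquad(1\le j\le N).
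\]
Define
\[
Y=\ell e_0e_0^*-iS,\qquad K=(I+Y)^{-1},\qquad M=\mathrm{diag}(\mu,\varepsilon,\dots,\varepsilon),\qquad f=e_0 .
\]
Since $Y+Y^*\succeq0$ and $\|Y\|\le4$, we have $\|z\|\le\|(I+Y)z\|\le5\|z\|$. In particular, $\|K\|\le1$. Factoring $G^{-1}$ gives
\begin{equation}\label{eq:factor}
G(i\omega)e_0=\frac{(I+Y)z}{1+i\omega\mu},\qquad z=\big(I+Y-\gamma\psi(i\omega)(I+i\omega M)^{-1}\big)^{-1}e_0 .
\end{equation}
The Hermitian part of the matrix inverted in~\eqref{eq:factor} is at least $hI$, so $\|z\|\le H$ for all $\varepsilon\ge0$. The same holds when $\psi\equiv1$. By dominated convergence and Lemma~\ref{lem:real}, it suffices to estimate the frequency integrals $W$ and $W_0$ at $\varepsilon=0$.

At $\varepsilon=0$, the diagonal entries of that matrix are
\[
\Delta_0=1+\ell-i\mu-\frac{\gamma\psi}{1+i\omega\mu},\qquad\Delta_j=1-\gamma\psi-iS_{jj}\quad(j\ge1).
\]
Solving for $z$,
\begin{equation}\label{eq:z}
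z_j=\frac{i\kappa z_0}{\Delta_j},\qquad z_0=\Big(\Delta_0+\kappa^2\sum_{j=1}^N\frac1{\Delta_j}\Big)^{-1}.
\end{equation}

{\em Step 2: Standard TD.} For $\psi\equiv1$ and $j\ge1$, the number $\Delta_j=h-iS_{jj}$ does not depend on $\omega$, and $|\Delta_j|\ge m$. Hence $\|z\|^2\le(1+N\kappa^2/m^2)|z_0|^2=2|z_0|^2$. The constant $b=1+\ell-i\mu+\kappa^2\sum_j1/\Delta_j$ has $\re b\ge1+\ell$, and
\[
\frac{z_0}{1+i\omega\mu}=\frac{1/b}{i\omega\mu+1-\gamma/b},\qquad\re(1-\gamma/b)\ge\frac\ell{1+\ell}.
\]
Since $\frac1{2\pi}\int_{\mathbb R}|i\omega\mu+a|^{-2}d\omega=1/(2\mu\re a)$ when $\re a>0$, we obtain
\begin{equation}\label{eq:W0}
W_0(e_0)\lesssim\frac1{\mu\ell}.
\end{equation}

{\em Step 3: M-TD.} Consider $\omega=1+y\eta/m$ with $N/4\le y\le3N/4$. These frequencies form an interval of length $w/2$ inside $[1,1+w]$. For $j\ge1$, Lemma~\ref{lem:filter} gives
\[
\Delta_j=\eta\big(\zeta+i(y-j+\tfrac12)\big),\qquad\zeta=\frac{1-\gamma\psi(i\omega)-i\omega m}\eta,\qquad\re\zeta\ge\tfrac14,\quad|\zeta|\le4 .
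\]
In particular, $|\zeta+iu|\asymp1+|u|$ for real $u$.

The sum $\sum_j\eta/\Delta_j$ is the midpoint sum of $\int_0^N(\zeta+i(y-t))^{-1}dt$. It differs from the integral by at most the total variation of the integrand, which is at most $\int_{\mathbb R}|\zeta+iu|^{-2}du\le4\pi$. The integral has modulus at most
\[
\pi+\left|\log\frac{|\zeta+i(y-N)|}{|\zeta+iy|}\right|\lesssim1,
\]
because $y$ and $N-y$ both lie in $[N/4,3N/4]$. Thus $|\kappa^2\sum_j1/\Delta_j|\lesssim\kappa^2/\eta=\ell$.

Next, $|1-\gamma\psi|\lesssim m$ and $\mu(\omega-1)\le\mu w=\ell$, so
\[
\Delta_0=\ell-i\mu+\frac{i\omega\mu+1-\gamma\psi}{1+i\omega\mu}=\ell+i\mu(\omega-1)+O(\mu^2+m)=O(\ell),
\]
with absolute constants. By~\eqref{eq:z}, $|z_0|\gtrsim1/\ell$. Some $j$ has $|y-j+\frac12|\le\frac12$, and for this $j$,
\[
|z_j|^2\gtrsim\frac{\kappa^2}{\ell^2\eta^2}=\frac1{\ell\eta}.
\]
Integrating~\eqref{eq:factor} over the interval gives $W(e_0)\gtrsim w/(\ell\eta)=1/(\mu\eta)$. By~\eqref{eq:W0}, the ratio $W(e_0)/W_0(e_0)$ is $\gtrsim\ell/\eta=m^2/(N\eta^2)$.
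\end{proof}

\begin{proof}[Proof of the lower bound]
Choose $\omega_0$ at which the minimum in the definition of $\Lambda$ is at least $\Lambda/2$. If $m\le8\eta$ there, then $\Lambda\le128$. It is then enough to note that $K=0$ gives ratio one.

Otherwise $m^2\le\eta<m/8$, so $m<1/8$. The integer $N=\lceil m^{4/3}/\eta\rceil$ satisfies
\[
m^{4/3}\le N\eta\le m^{4/3}+\eta\le m,\qquad N\le2\max\{1,m^{4/3}/\eta\}.
\]
Lemma~\ref{lem:star} gives $\I_{\rm M}\gtrsim\min\{m^2/\eta^2,m^{2/3}/\eta\}\ge\Lambda/2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:A} and~\ref{thm:q}}\label{app:q}
By Theorem~\ref{thm:M}, we only need to estimate $\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Since $m^2\le\eta$ and $\eta\ge h$, we have $m^{2/3}/\eta\le\eta^{-2/3}\le H^{2/3}$. At $\omega=\delta\sqrt h$, we have $m=\sqrt h$ and $\eta=2h$. Hence $\Lambda\ge\min\{H/4,H^{2/3}/2\}\ge H^{2/3}/4$.
\end{proof}

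\begin{proof}[Proof of Theorem~\ref{thm:q}]
{\em Lower bound.} Using fewer averages only increases $\varrho$. We may thus merge equal rates and assume $\delta_1>\dots>\delta_q$. Put $\delta_{q+1}=0$ and $\eta_j=\eta(\delta_j)$, so that $\eta_1\ge1$ and $\eta_{q+1}=h$. Let $\Lambda'=8\Lambda\ge2$. We claim that
\begin{equation}\label{eq:rec}
\eta_{j+1}\ge\min\big\{\eta_j/\Lambda',\ \eta_j^{1/2}(\Lambda')^{-3/2}\big\},\qquad1\le j\le q .
\end{equation}
This is clear if $\eta_j<2\eta_{j+1}$, so suppose $\eta_j\ge2\eta_{j+1}$. On $[\delta_{j+1},\delta_j]$, definition~\eqref{eq:meta} gives
\[
\eta(\omega)=a+b\omega^2,\qquad m(\omega)\ge b\,\delta_j\omega,\qquad\text{where }a=h+\sum_{l>j}p_l,\quad b=\sum_{l\le j}\frac{p_l}{\delta_l^2}.
\]
Here $a\le\eta_{j+1}$, $b\delta_{j+1}^2\le\eta_{j+1}$, and $b\delta_j^2=\eta_j-a\ge\eta_j/2\ge\eta_{j+1}$. The interval therefore contains a point with $b\omega^2=\eta_{j+1}$. At this point, $\eta\le2\eta_{j+1}$ and $m^2\ge\eta_j\eta_{j+1}/2$. It follows that
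\[
\Lambda'\ge\min\big\{\eta_j/\eta_{j+1},\ \eta_j^{1/3}\eta_{j+1}^{-2/3}\big\},
\]
which is~\eqref{eq:rec}.

For $j=1$, inequality~\eqref{eq:rec} gives $\eta_2\ge(\Lambda')^{-3/2}$. Since $j/2+5/4\le j+1/2$ for $j\ge2$, induction gives $\eta_{j+1}\ge(\Lambda')^{-(j+1/2)}$. Taking $j=q$ yields $\Lambda\ge\varrho/8$.

{\em Upper bound.} Suppose $\varrho\ge2$ and use~\eqref{eq:rule}. Extend the formula for $u_j$ to $u_{q+1}=h$. Then $u_j/2\le p_j\le u_j$ for $j\le q$, and $p_j/\delta_j$ doubles with each increase of $j$. For $\omega\ge\delta_1$ we have $m\le\eta$. For $\delta_{j+1}\le\omega\le\delta_j$, put $y=\omega/\delta_j$. Summing geometric series,
\[
m\le2(u_jy+u_{j+1}),\qquad\eta\ge\tfrac12(u_jy^2+u_{j+1}).
\]
If $j=1$, then $m^{2/3}/\eta\le\eta^{-2/3}\le(2/u_2)^{2/3}\le2\varrho$. If $j\ge2$, the Cauchy--Schwarz inequality gives $m^2\le16u_j\eta$, so $m^2/\eta^2\le32u_j/u_{j+1}=32\varrho$. Thus $\Lambda\le32\varrho$.

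Finally, suppose $\varrho<2$. If $H^{2/3}<2$, one average suffices. Otherwise take the largest $q'<q$ with $H^{2/(2q'+1)}\ge2$. This value is less than $4$, so the rule with $q'$ averages has $\Lambda\le128\le128\varrho$.
\end{proof}

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}
For bounded $H$, take $K=0$ and $M=I$ in Lemma~\ref{lem:real}. We may therefore assume that $h$ is below a small absolute constant.

(i) Apply Lemma~\ref{lem:star} with $N=1$ and $\omega_0=\delta h^{3/4}$. Then $m=h^{3/4}$ and $m^{4/3}=h\le\eta\le2h\le m$. The ratio is $\gtrsim m^2/\eta^2\ge H^{1/2}/4$.

(ii) Put $\mu=h^{1/2}$ and $\ell=h^{2/3}$, and rescale time so that $\delta=1/\mu$. On $\mathbb C^2$, let
\[
M=\begin{bmatrix}\mu&0\\0&2\mu\end{bmatrix},\qquad Z=\begin{bmatrix}0&-i\\-i&1\end{bmatrix},\qquad Y=\ell Z-iM,\qquad\gamma K=(1-10h)I-Y .
\]
Since $Y+Y^*\succeq0$ and $\|Y\|\le4\mu$, we have $\|\gamma K\|^2\le(1-10h)^2+16h\le\gamma^2$ for $h\le1/50$.

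For standard TD, write $x(t)=e^{it}y(\ell t/\mu)$. Then $\mathrm{diag}(1,2)\,\dot y=-(Z+(10h/\ell)I)y$. As $h\to0$, this tends to a fixed system with characteristic polynomial $2\lambda^2+\lambda+1$, which is Hurwitz. Hence $W_0(f)\lesssim(\mu/\ell)\|M^{-1}f\|^2\le\|f\|^2/(\mu\ell)$.

For A-TD, the matrix $(1+i\omega\mu)G(i\omega)^{-1}$ has off-diagonal entries $-i\ell$ and diagonal entries
\[
\Delta_1=(10-\omega^2)h+i\mu(2\omega-1),\qquad\Delta_2=\ell+(10-2\omega^2)h+i\mu(3\omega-2).
\]
Thus $|G_{11}|\ge1/|\chi|$, where $\chi(\omega)=\Delta_1+\ell^2/\Delta_2$. On $[0.4,0.6]$ we have $|\Delta_2|\ge\mu/5$, and so
\[
|\re\chi|\lesssim h+\ell^3/\mu^2=2h,\qquad|\chi'|\lesssim\mu,\qquad\im\chi=\mu(2\omega-1)+o(\mu).
\]
Hence $\im\chi$ vanishes near $\omega=1/2$, and $|\chi|\lesssim h$ on an interval of length $h/\mu$. This gives $W(e_1)\gtrsim1/(\mu h)$. The second part of Lemma~\ref{lem:real} yields a ratio $\gtrsim\ell/h=H^{1/3}$, with the condition number of $C$ tending to $2$. \qed

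\section{Proof of Proposition~\ref{prop:rev}}\label{app:rev}
We treat M-TD, which includes A-TD. Each number $\delta_j/(\delta_j+i\omega)$ lies in the disk $\{\zeta:\re\zeta\ge|\zeta|^2\}$, and so does their mean $\psi=\psi(i\omega)$. Also $\omega\im\psi\le0$. Since $K$ is real symmetric, every unit vector $z$ satisfies
\[
z^*G(i\omega)^{-1}z=i\omega a+1-b\psi\qquad\text{for some }a>0,\ b\in[-1,1].
\]
If $b<0$, the real part is at least $1\ge|1-\psi|$. If $b\ge0$, the two imaginary terms have the same sign, so the modulus is at least $|1-b\psi|$. This is nonincreasing in $b\in[0,1]$ because $\re\psi\ge|\psi|^2$, and is therefore at least $|1-\psi|$. Hence $|1-\psi|\,\|G\|\le1$. Now~\eqref{eq:resolvent} gives $\|Gf\|\le(1+\gamma)\|G_0f\|$, which proves the first claim.

For the second, return to the original coordinates:
\[
\dot z=-Cz+\gamma B\sum_jp_jy_j,\qquad\dot y_j=\delta_j(z-y_j),\qquad z(0)=v,\quad y_j(0)=0 .
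\]
Since $B$ is symmetric,
\[
\frac d{dt}\Big(\|z\|^2+\gamma\sum_j\frac{p_j}{\delta_j}y_j^\top By_j\Big)=-2z^\top Az-2\gamma\sum_jp_j(z-y_j)^\top B(z-y_j).
\]
If $B\succeq0$, integration gives $\int_0^\infty z^\top Az\,dt\le\|v\|^2/2$, with strict inequality if $v^\top Bv>0$. Sum over a decomposition $\Gamma=\sum_lv_lv_l^\top$ and compare with~\eqref{eq:td}. \qed

\section{Proofs of Propositions~\ref{prop:D} and~\ref{prop:P}}\label{app:DP}
Both lower bounds use the following example. A two-state chain changes state with probability $1-\varepsilon$, the single feature takes the values $\pm\sqrt C$, and the rewards are fair signs. As $\varepsilon\to0$, we have $B/C\to-1$ and $\V_{\rm TD}/\Gamma\to1/(2(1+\gamma))$.

\begin{proof}[Proof of Proposition~\ref{prop:D}]
The variables $(\theta+\theta')/2-\theta^\star$ and $(\theta-\theta')/2$ have decoupled mean dynamics. Their matrices are $-A$ and $-A_-$, where $A_-=C+\gamma B+2\delta I$. The symmetric parts of $A$ and $A_-$ are at least $hC$, so Lemma~\ref{lem:sa} applies.

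With a shared sample, the additive noises are $\xi$ and $0$. This gives $\V_{\rm D}=\V_{\rm TD}$. With independent samples, they are uncorrelated and each has covariance $\Gamma/2$. The mean then has asymptotic covariance $\Sigma_{\rm TD}/2$, and
\[
\V_{\rm D}=\tfrac12\V_{\rm TD}+\tr(C\Sigma_-),\qquad A_-\Sigma_-+\Sigma_-A_-^\top=\tfrac12\Gamma .
\]
Taking traces gives $\tr(C\Sigma_-)\le\tr\Gamma/(4h)$. By~\eqref{eq:td}, $\V_{\rm D}/\V_{\rm TD}\le\frac12+\frac{1+\gamma}{2h}=H$. The two-state example attains this value in the limit $\varepsilon\to0$, $C\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:P}]
Within cycle $k$, the error follows $z_{t+1}=z_t+\alpha_k(-Cz_t+\gamma Bz_0+\zeta_t)$. The $\zeta_t$ are martingale differences with conditional covariance $\Gamma+O(a_t+a_t^2)$, where $a_t=\|z_t\|+\|z_0\|$. The discrete Gronwall inequality gives $\E a_t^2=O(\E\|z_0\|^2+\alpha_k)$ for $t\le L_k$.

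Let $U_k=\alpha_k^{-1}C^{1/2}\E[z_0z_0^\top]C^{1/2}$ be the scaled second moment at the start of cycle $k$. Unrolling the cycle, and using $\alpha_kL_k\to T$ and $\alpha_{k+1}/\alpha_k\to1$, we obtain
\[
U_{k+1}=FU_kF^\top+\Xi+o(1)(1+\|U_k\|),
\]
where
\[
F=e^{-TC}+(I-e^{-TC})\gamma K,\qquad\Xi=\int_0^TC^{1/2}e^{-tC}\Gamma e^{-tC}C^{1/2}dt .
\]
Work in an orthonormal eigenbasis of $C$, and let $b_l\in(0,1)$ be the eigenvalues of $e^{-TC}$. By convexity, $(Fx)_l^2\le b_lx_l^2+(1-b_l)\gamma^2(Kx)_l^2$. Divide by $1-b_l$ and sum over $l$. With $Q=(I-e^{-TC})^{-1}$, this gives
\[
F^\top QF\preceq Q-(1-\gamma^2)I .
\]
Thus $F$ has spectral radius below one, and $U_k$ converges to the solution of $U=FUF^\top+\Xi$. Moreover,
\[
(1-\gamma^2)\V_{\rm P}=(1-\gamma^2)\tr U\le\tr(Q\Xi)=\tfrac12\tr\big(\Gamma(I+e^{-TC})\big)\le\tr\Gamma .
\]
By~\eqref{eq:td}, $\V_{\rm P}\le2H\V_{\rm TD}$. In the two-state example with $\varepsilon\to0$ and $C\to\infty$, we have $F\to-\gamma$ and $\Xi/\Gamma\to1/2$. Then $\V_{\rm P}/\Gamma\to1/(2(1-\gamma^2))$, and the ratio tends to $H$.
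\end{proof}

\end{document}
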